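\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\bp}{\mathbf p}
\newcommand{\bs}{\mathbf s}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\title{Damping regions for the elasticity system in a disk or a ball,\\ with and without time delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the clamped Lam\'e system with localized frictional damping in a disk or in a three-dimensional ball. We make an arithmetic assumption on the Lam\'e coefficients, which holds whenever their ratio is rational or transcendental. Under it, a continuous nonnegative damping coefficient gives exponential stability if and only if it does not vanish identically on any curve of an explicit family. This family contains rectangles along which pressure and shear waves are totally converted into each other, and in the disk it omits some periodic billiard orbits. We show that the geometric control condition is not sufficient, for any positive Lam\'e coefficients, and that in the disk, under the arithmetic assumption, it is not necessary either. This delimits the decay theorem of Continelli and Pignotti for the delayed elasticity system. It extends to some regions without geometric control, while for some regions with geometric control an arbitrarily small delay feedback can produce exponential growth.
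\end{abstract}

\section{Introduction}

Many stability results for evolution equations with delay feedback are perturbative: the undelayed system decays exponentially, and the feedback is small compared with the decay rate (see e.g. \cite{NP,KP}). Continelli and Pignotti \cite{CP} obtained a result of this kind for time delays that are only continuous and bounded, and applied it to waves and to linear elasticity. Here we ask how far their assumption on the damping region can be weakened in the elastic case.

Let $\Omega$ be the unit ball of $\R^d$, $d=2$ or $3$, let $\lambda,\mu>0$, and set $L=-\mu\Delta-(\lambda+\mu)\nabla\dv$. The model is
\begin{equation}\label{delay}
\begin{array}{ll}
u_{tt}+Lu+a\chi_{\cO}u_t+k(t)\chi_{\tilde\cO}u_t(t-\tau(t))=0&\text{in }\Omega\times(0,\infty),\\
u=0&\text{on }\partial\Omega\times(0,\infty),\\
(u,u_t)(t)=f(t),&t\in[-\bar\tau,0].
\end{array}
\end{equation}
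Here $a>0$, the sets $\cO,\tilde\cO\subset\Omega$ are open, $k$ is locally integrable, and $\tau$ is continuous with values in $[0,\bar\tau]$. The datum $f$ is continuous with values in the energy space $\mathcal H=H^1_0(\Omega)^d\times L^2(\Omega)^d$. For $0\le b\in L^\infty(\Omega)$, we also consider
\begin{equation}\label{damped}
u_{tt}+Lu+b(x)u_t=0\ \text{ in }\Omega\times(0,\infty),\qquad u=0\ \text{ on }\partial\Omega\times(0,\infty).
\end{equation}
We say that \eqref{damped} is exponentially stable if its semigroup has norm at most $Me^{-\omega t}$ for some $M,\omega>0$. If this holds for $b=a\chi_\cO$ and
\begin{equation}\label{small}
\sup_{t\ge0}\int_{t-\bar\tau}^t|k|<\infty,\qquad
\sup_{t\ge0}\Big(Me^{\omega\bar\tau}\int_0^t|k|-\omega't\Big)<\infty\quad\text{for some }\omega'\in[0,\omega),
\end{equation}
then the solutions of \eqref{delay} decay exponentially, by \cite[Theorem 3.1]{CP}. In \cite[Theorem 5.3]{CP} this is applied to the same regions $\cO$ as for the scalar wave equation, namely those satisfying the geometric control condition (GCC) of Bardos, Lebeau and Rauch \cite{BLR}. We will see that GCC is not the right hypothesis.

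Let $c_P=\sqrt{\lambda+2\mu}$ and $c_S=\sqrt\mu$ be the speeds of pressure and shear waves, and let $\kappa=c_P/c_S>\sqrt2$. A \emph{great circle} is the intersection of $\partial\Omega$ with a plane through the origin, so it is $\partial\Omega$ itself if $d=2$. Let $\gamma=\pi l/q\in(0,\pi/2]$, with $l,q$ coprime. A \emph{billiard polygon} of inradius $\rho=\cos\gamma$ is the union of a chord of a great circle at distance $\rho$ from the origin and of its rotations, in the same plane, by multiples of $2\pi/q$. These polygons are the periodic billiard orbits, and $\rho=0$ gives the diameters. We denote by $\cC$ the family consisting of
\begin{itemize}
\item the great circles;
\item the rectangles (as closed curves) inscribed in a great circle whose sides have ratio $\kappa$;
\item if $d=3$, all billiard polygons; if $d=2$, only the diameters and the billiard polygons of inradius $\rho\ge1/\kappa$.
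\end{itemize}
For the stability part we need the nonresonance assumption
\begin{equation}\label{N}
\gamma_P,\gamma_S\in\pi\Q\cap(0,\pi/2),\quad\cos\gamma_P=\kappa\cos\gamma_S
\quad\Longrightarrow\quad\gamma_P+\gamma_S=\pi/2.
\end{equation}
It excludes only countably many ratios $\lambda/\mu$, all of them algebraic and irrational.

Our main result is that, under \eqref{N} and for continuous $b$, system \eqref{damped} is exponentially stable if and only if $\{b>0\}$ meets every curve of $\cC$. The necessity holds without \eqref{N}. In particular, for all $\lambda,\mu>0$ there are regions that satisfy GCC, have almost full measure, and do not stabilize the system. So the stability of the semigroup on which \cite[Theorem 5.3]{CP} relies does not follow from GCC for the scalar rays. The abstract theorems of \cite{CP} are not affected. In the other direction, in the disk and under \eqref{N}, exponential decay holds for some regions that leave a whole neighborhood of a periodic ray undamped.

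For scalar waves, GCC is essentially necessary and sufficient \cite{BLR,BG}. For the Lam\'e system, sufficient conditions for control and stabilization have been obtained by multipliers \cite{Lions,AK,DP}. Burq and Lebeau \cite{BL} described the propagation of polarized defect measures up to the boundary, and Duyckaerts \cite{Duy} applied this theory to magnetoelasticity. The closest result known to us is that of Dehman and Raymond \cite{DR}, who prove boundary controllability in three dimensions under a sufficient microlocal condition on the bicharacteristic paths of the system. The recent paper \cite{SH} allows variable coefficients, with damping along the whole boundary, so that mode conversion plays no role. These works cover much more general domains than ours. However, we are not aware of an earlier geometric characterization of the stabilizing regions for \eqref{damped}, even in the disk, or of examples separating stability from GCC for this system.

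The difficulty is that a reflection couples two incoming and two outgoing waves, so energy could avoid the damping by interference. We control this effect through the zeros of a linear recurrence sequence, using the Skolem--Mahler--Lech theorem. Mode conversion of plane waves and separation of variables are classical (see e.g. \cite{Ach}). The distinction between rational and irrational angles also underlies the study of the Schr\"odinger equation on the disk in \cite{ALM}.

In Section \ref{prel} we describe the eigenfunctions at high frequency. In Section \ref{lack} we construct wave packets concentrated on the curves of $\cC$, and in Section \ref{stab} we prove the characterization. Section \ref{secdelay} deals with the delayed model. Section \ref{examples} contains the examples and a discussion of \eqref{N}.

\section{Preliminaries}\label{prel}

\subsection{Wave packets}

All fields are complex valued, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$. With the Dirichlet condition, $L$ is positive and self-adjoint with compact resolvent. An eigenfunction with eigenvalue $\nu^2$ has \emph{frequency} $\nu>0$. Let $E(\nu,\varepsilon)$ be the span of the eigenfunctions with frequencies in $[\nu-\varepsilon,\nu+\varepsilon]$.

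Exponential stability is equivalent to observability of the undamped system \cite{Haraux}. Hence, by the wave packet criterion of \cite{RTTT}, system \eqref{damped} is exponentially stable if and only if there are $\varepsilon,\delta>0$ such that
\begin{equation}\label{criterion}
\int_\Omega b|u|^2\ge\delta\|u\|^2\qquad\text{for all }\nu>0,\ u\in E(\nu,\varepsilon).
\end{equation}

A \emph{packet sequence} is a sequence of unit vectors $u_n\in E(\nu_n,\varepsilon_n)$ with $\nu_n\to\infty$ and $\varepsilon_n\to0$. Put $e(u)=\mu|\nabla u|^2+(\lambda+\mu)|\dv u|^2$. By the spectral theorem, a packet sequence satisfies $\int_\Omega e(u_n)\sim\nu_n^2$ and
\begin{equation}\label{quasi}
\|(L-\nu_n^2)u_n\|=o(\nu_n),\qquad\|\nabla(L-\nu_n^2)u_n\|=o(\nu_n^2).
\end{equation}
Let $\chi$ be a smooth real function and $h$ a smooth real vector field on $\overline\Omega$. Multiplying $(L-\nu_n^2)u_n$ by $\chi\bar u_n$ and by $2(h\cdot\nabla)\bar u_n$, and integrating by parts, we get
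\begin{align}
\int_\Omega\chi\,e(u_n)&=\nu_n^2\int_\Omega\chi|u_n|^2+o(\nu_n^2),\label{equi}\\
\int_{\partial\Omega}(h\cdot x)\,e(u_n)&=2\operatorname{Re}\sum_{i,l}\int_\Omega\partial_ih_l\big(\mu\,\partial_iu_n\cdot\partial_l\bar u_n+(\lambda+\mu)\dv u_n\,\partial_l\bar u_n^i\big)+o(\nu_n^2).\label{rellich}
\end{align}
In the Rellich identity \eqref{rellich} we have absorbed the term $\int_\Omega\dv h\,(\nu_n^2|u_n|^2-e(u_n))$ by means of \eqref{equi}.

\subsection{Eigenfunctions}

A rotation $g$ acts on fields by $u_g(x)=g^{-1}u(gx)$, and this action commutes with $L$. We write $b_g(x)=b(gx)$. Let $K_m$ be the isotypic components of $L^2(\Omega)^d$.

If $d=2$, then $m\in\Z$ and the rotation of angle $\theta$ acts on $K_m$ as $e^{im\theta}$. We put $H_m=K_m$. If $d=3$, then $K_m$ is a sum of irreducible representations of dimension $2m+1$, and $K_m=0$ for $m<0$. We let $H_m\subset K_m$ be the space of highest weight vectors with respect to the $x_3$-axis.

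In both cases, the Cartesian components of a field in $K_m$ contain only spherical harmonics of degrees between $|m|-1$ and $|m|+1$. Since $e(u)\ge\mu|\nabla u|^2$, the frequencies in $K_m$ satisfy
\begin{equation}\label{range}
\nu\ge c_S(|m|-1).
\end{equation}

Write $r=|x|$, $z=x_1+ix_2$, $\phi=\arg z$ and $e_\pm=(e_1\pm ie_2)/\sqrt2$. For $m\ge1$ let $\ell=m+d/2-1$, and let $Y_m=y_mz^m$, with $y_m>0$, have unit norm in $L^2(\partial\Omega)$. Put $W_m=2\ell z^mx-r^2\nabla z^m$. On $\partial\Omega$ we define
\[
A_m=\frac{y_m}{\sqrt2\,m}\nabla z^m,\qquad B_m=\frac{y_m}{\sqrt2\,m}W_m,\qquad C_m=\frac{y_m}{im}\,x\times\nabla z^m,
\]
the last one only if $d=3$, and we extend these fields as functions of $x/r$. Their components are spherical harmonics of degrees $m-1$, $m+1$ and $m$. The space $H_m$ consists of their combinations with radial coefficients (for $d=3$, by the Clebsch--Gordan rule).

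As $m\to\infty$, the measure $|Y_m|^2dS$ tends to $d\phi/2\pi$ on the equator $\{|z|=1\}$, and $y_{m+1}/y_m\to1$. Using $x=(\bar ze_++ze_-)/\sqrt2+x_3e_3$, we find that, for fixed $j$ and up to $o(1)$ in $L^2(\partial\Omega)$,
\begin{equation}\label{ABC}
A_m=Y_{m-1}e_+,\qquad B_m=Y_{m+1}e_-,\qquad C_m=Y_me_3,\qquad Y_{m+j}=e^{ij\phi}Y_m.
\end{equation}

Let $R_m(\xi,r)=\xi^{1/2}r^{1-d/2}J_\ell(\xi r)$, where $J_\ell$ is the Bessel function. For $\nu>0$ set
\begin{align*}
P_m&=R_{m-1}(\nu/c_P,r)A_m-R_{m+1}(\nu/c_P,r)B_m,\\
S_m&=R_{m-1}(\nu/c_S,r)A_m+\tfrac{m}{m+d-2}R_{m+1}(\nu/c_S,r)B_m,\\
T_m&=\sqrt2\,R_m(\nu/c_S,r)C_m.
\end{align*}
With $F_\ell=r^{-\ell}J_\ell(\xi r)$, the Bessel recurrences give
\begin{gather*}
\nabla(F_\ell z^m)=\frac{\xi}{2\ell}\big(F_{\ell-1}\nabla z^m-F_{\ell+1}W_m\big),\\
\dv(F_{\ell-1}\nabla z^m)=-\xi mF_\ell z^m,\qquad\dv(F_{\ell+1}W_m)=\xi(m+d-2)F_\ell z^m.
\end{gather*}
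So $P_m$ is a gradient, while $S_m$ and $T_m$ are divergence free. Every solution of $Lu=\nu^2u$ is the sum of the gradient $-c_P^2\nu^{-2}\nabla\dv u$ and of a divergence free field. These two fields solve Helmholtz equations with wave numbers $\nu/c_P$ and $\nu/c_S$. Hence the solutions in $H_m$ are spanned by $P_m$, $S_m$ and, if $d=3$, $T_m$.

The boundary condition leaves two \emph{types} of eigenfunctions in $H_m$. The \emph{spheroidal} ones are the fields $\alpha P_m+\beta S_m$ with
\begin{equation}\label{bc}
\alpha\begin{pmatrix}R_{m-1}(\nu/c_P,1)\\-R_{m+1}(\nu/c_P,1)\end{pmatrix}
+\beta\begin{pmatrix}R_{m-1}(\nu/c_S,1)\\\frac m{m+d-2}R_{m+1}(\nu/c_S,1)\end{pmatrix}=0.
\end{equation}
The \emph{toroidal} ones, present only if $d=3$, are the multiples of $T_m$ with $R_m(\nu/c_S,1)=0$.

\subsection{High frequency limits}

We use two classical formulas (see \cite{Watson}). The first is Lommel's integral,
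\begin{equation}\label{lommel}
\int_0^{r_0}R_m^2\,r^{d-1}dr=\frac{r_0^d}2\big(R_m^2-R_{m-1}R_{m+1}\big)(\xi,r_0).
\end{equation}
The second is Debye's formula. As $\xi\to\infty$, uniformly for $\ell/\xi=\cos\gamma$ in compact subsets of $[0,1)$,
\begin{equation}\label{debye}
\xi^{1/2}J_\ell(\xi)=\sqrt{\frac2{\pi\sin\gamma}}\cos\Theta(\ell,\xi)+o(1),\qquad\Theta=\xi\sin\gamma-\ell\gamma-\frac\pi4.
\end{equation}
Note that $\partial_\ell\Theta=-\gamma$ and $\partial_\xi\Theta=\sin\gamma$.

In the rest of this section we assume that
\[
m_n\to\infty,\qquad\nu_n\to\infty,\qquad c_Sm_n/\nu_n\to\rho\in[0,1].
\]
We write $\rho=\cos\gamma_S$ if $\rho<1$, and $\kappa\rho=\cos\gamma_P$ if $\kappa\rho<1$, with angles in $(0,\pi/2]$.

\begin{Lemma}\label{limits}
Along a subsequence, there are $N_n^P,N_n^S>0$ such that the limits
\[
p_j(\sigma)=\lim_n\frac{R_{m_n+j}((\nu_n+\sigma)/c_P,1)}{N_n^P},\qquad
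s_j(\sigma)=\lim_n\frac{R_{m_n+j}((\nu_n+\sigma)/c_S,1)}{N_n^S}
\]
exist for all $j\in\Z$, locally uniformly in $\sigma\in\R$. For each $\sigma$ they are nonzero real solutions of
\begin{equation}\label{rec}
p_{j-1}+p_{j+1}=2\kappa\rho\,p_j,\qquad s_{j-1}+s_{j+1}=2\rho\,s_j,
\end{equation}
and $2c_Pp_j'=p_{j-1}-p_{j+1}$. If $\rho<1$ we can, and do, take $N_n^S=\sqrt{2/(\pi\sin\gamma_S)}$. Then, for a constant $\theta_S$,
\[
s_j(\sigma)=\cos\vartheta_S,\qquad\vartheta_S=\theta_S-j\gamma_S+\sigma c_S^{-1}\sin\gamma_S.
\]
If $\kappa\rho<1$, the same holds for $p_j$, with the index $P$ in place of $S$.
\end{Lemma}

\begin{proof}
The pair $(J_\ell,J_{\ell+1})$ is a nonzero solution of the linear system
\[
J_\ell'=\frac\ell\xi J_\ell-J_{\ell+1},\qquad J_{\ell+1}'=J_\ell-\frac{\ell+1}\xi J_{\ell+1}.
\]
Normalize it to unit length at $\sigma=0$ and extract a convergent subsequence. The coefficients converge locally uniformly in $\sigma$, so the normalized solutions converge to a nowhere vanishing pair. The identities $J_{\ell-1}+J_{\ell+1}=2\ell J_\ell/\xi$ and $J_{\ell-1}-J_{\ell+1}=2J_\ell'$ give the limits for the other $j$ and the stated equations. The last assertions follow from \eqref{debye}.
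\end{proof}

We work along this subsequence, and we omit $\sigma$ when it is $0$. Put $\bp_j=(p_{j-1},-p_{j+1})$ and $\bs_j=(s_{j-1},s_{j+1})$. By \eqref{rec}, these vectors are nonzero if $\rho>0$. Having fixed a type, we define
\[
D_j(\sigma)=\begin{cases}\det(\bp_j(\sigma),\bs_j(\sigma))&\text{(spheroidal)},\\s_j(\sigma)&\text{(toroidal)},\end{cases}
\qquad Z=\{j\in\Z:D_j(0)=0\}.
\]
Thus $D_j$ is the limit of the normalized function whose zeros are the frequencies in $H_{m_n+j}$. If these spaces contain eigenfunctions of the given type with frequencies $\nu_n+o(1)$, then $j\in Z$. Conversely, if $D_j$ changes sign at an isolated zero $\sigma=0$, then such eigenfunctions exist for large $n$, by the intermediate value theorem. For the spheroidal type with $\kappa\rho<1$, the addition formulas give
\begin{equation}\label{det}
D_j(\sigma)=\cos(\gamma_S-\gamma_P)\cos(\vartheta_P+\vartheta_S)+\cos(\gamma_S+\gamma_P)\cos(\vartheta_P-\vartheta_S).
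\end{equation}

Let $P_{n,j},S_{n,j},T_{n,j}$ be the fields of index $m_n+j$, taken at any frequencies $\nu_n+o(1)$, possibly depending on $j$. For a finitely supported sequence $(\alpha_j)$ we write $\hat\alpha(\psi)=\sum\alpha_je^{ij\psi}$. For $b\in C(\overline\Omega)$, let $X(\rho,\psi)$ be the integral of $b$ along the chord $\{x_1\cos\psi+x_2\sin\psi=\rho\}$ of the equator.

\begin{Lemma}\label{chords}
If $\kappa\rho<1$, then
\[
\int_\Omega b\Big|\sum_j(\alpha_jP_{n,j}+\beta_jS_{n,j})\Big|^2\to\frac1{2\pi^2}\int_0^{2\pi}\Big(|\hat\alpha(\psi)|^2X(\kappa\rho,\psi)+|\hat\beta(\psi)|^2X(\rho,\psi)\Big)d\psi.
\]
Without the terms in $\alpha$, the formula holds for all $\rho<1$, and also with $T_{n,j}$ in place of $S_{n,j}$.
\end{Lemma}

\begin{proof}
By \eqref{lommel} and \eqref{debye}, the integral of $|S_{n,j}|^2$ over $\{r<r_0\}$ tends to $\frac2\pi\sqrt{r_0^2-\rho^2}$ for $r_0>\rho$. The same holds for $T_{n,j}$, and for $P_{n,j}$ with $\kappa\rho$ in place of $\rho$. We may therefore cut off the fields to $r>\rho+\varepsilon$, respectively $r>\kappa\rho+\varepsilon$, and let $\varepsilon\to0$ at the end.

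Let $\psi_\pm=\phi\mp\arccos(\rho/r)$ and $\Theta_n^S(r)=\Theta(m_n+d/2-1,\nu_nr/c_S)$. By \eqref{ABC} and \eqref{debye}, up to $o(1)$ in $L^2(\{\rho+\varepsilon<r<1\})$,
\[
\sum_j\beta_jS_{n,j}=\frac{r^{1-d/2}\,Y_{m_n}}{\sqrt{2\pi}\,(r^2-\rho^2)^{1/4}}\sum_\pm e^{\pm i\Theta_n^S(r)}\hat\beta(\psi_\pm)\big(e^{-i\psi_\pm}e_++e^{i\psi_\pm}e_-\big).
\]
For $T_{n,j}$ the last vector is replaced by $\sqrt2e_3$. For $P_{n,j}$ one changes $e_-$ to $-e_-$, $\rho$ to $\kappa\rho$, and $c_S$ to $c_P$.

The functions $\nu_n^{-1}\partial_r\Theta_n^S$ and $\nu_n^{-1}\partial_r\Theta_n^P$ converge, with all their derivatives, to
\[
c_S^{-1}\sqrt{1-\rho^2/r^2}\qquad\text{and}\qquad c_P^{-1}\sqrt{1-\kappa^2\rho^2/r^2}.
\]
These limits are positive, and the second is smaller than the first. In a product of two terms with different phases, the angular integral converges uniformly in $r$, while the oscillating factor tends weakly to zero. So only the squares contribute.

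In each square we use $|Y_{m_n}|^2dS\to d\phi/2\pi$ and take $\psi_\pm$ as the angular variable. The points with polar coordinates $(r,\psi\pm\arccos(\rho/r))$, $\rho<r<1$, describe the two halves of the chord, with arc length $r\,dr/\sqrt{r^2-\rho^2}$. This gives the formula.
\end{proof}

We single out four \emph{resonant} situations. Fractions $l/q$ are in lowest terms.
\begin{itemize}
\item[(R1)] The type is spheroidal, $\rho=(1+\kappa^2)^{-1/2}$, and $q=2$.
\item[(R2)] The type is spheroidal, $\rho=\cos(\pi l/q)\in[1/\kappa,1)$, and $(p_j)$ is a geometric sequence.
\item[(R3)] The type is toroidal and $\rho=\cos(\pi l/q)\in[0,1)$.
\item[(R4)] The type is spheroidal, $\rho=0$, $q=2$, and $\bs_0=0\ne\bp_0$.
\end{itemize}
Consider the equatorial chord $\{x_1\cos\psi+x_2\sin\psi=\rho\}$. In (R1), let $\Gamma_\psi$ be the inscribed rectangle with this chord as a side. In (R2)--(R4), let $\Gamma_\psi$ be the billiard polygon containing it. In all cases $\Gamma_\psi\in\cC$. Let $\langle b\rangle_\psi$ be the mean of $b$ on $\Gamma_\psi$ with respect to arc length, where the short sides of a rectangle are given the weight $1/\kappa$.

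\begin{Lemma}\label{resonant}
Assume $0\in Z$ and one of {\rm(R1)--(R4)}. Then $q\Z\subset Z$, with equality in {\rm(R1)--(R3)}. For every $j\in q\Z$ and large $n$ there are normalized eigenfunctions $\varphi_{n,j}\in H_{m_n+j}$ of the given type, with frequencies $\nu_n+o(1)$. Any two such sequences agree up to scalar factors for large $n$. The factors can be chosen so that
\begin{equation}\label{mean}
\int_\Omega b\Big|\sum_j\beta_j\varphi_{n,j}\Big|^2\to\frac1{2\pi}\int_0^{2\pi}|\hat\beta(\psi)|^2\langle b\rangle_\psi\,d\psi
\end{equation}
for all $b\in C(\overline\Omega)$ and all $(\beta_j)$ with finite support in $q\Z$.
\end{Lemma}

\begin{proof}
{\bf Case (R1).} Here $\gamma_P+\gamma_S=\pi/2$. So \eqref{det} becomes
\[
D_j(\sigma)=\cos(\gamma_S-\gamma_P)\cos(\theta_P+\theta_S-j\pi/2+c\sigma),\qquad c>0.
\]
Hence $Z=2\Z$ and the zeros in $\sigma$ are simple. If $\vartheta_P+\vartheta_S=\pi/2+t\pi$ with $t\in\Z$, then
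\[
\bp_j=\big(\cos(\vartheta_P+\gamma_P),-\cos(\vartheta_P-\gamma_P)\big)=(-1)^{t+1}\bs_j.
\]
Moreover $N_n^S/N_n^P=(\sin\gamma_P/\sin\gamma_S)^{1/2}=\kappa^{-1/2}$. By \eqref{bc}, for even $j$ the eigenfunctions are multiples of
\[
S_{n,j}\pm i^j\kappa^{-1/2}P_{n,j}+o(1),
\]
with a sign independent of $j$.

{\bf Case (R2).} Write $p_j=p_0\zeta^j$, with $\zeta$ real. The differential equation in Lemma \ref{limits} gives $p_j(\sigma)=e^{c\sigma}p_j$ for a real $c$. Therefore
\[
D_j(\sigma)=e^{c\sigma}p_0\zeta^{j-1}\operatorname{Re}\big[(e^{-i\gamma_S}+\zeta^2e^{i\gamma_S})e^{i\vartheta_S}\big].
\]
The factor in parentheses has positive real part. Hence $Z=q\Z$ and the zeros are simple. By \eqref{bc}, the eigenfunctions are multiples of $S_{n,j}+\alpha_nP_{n,j}$ with $\alpha_nN_n^P$ bounded. Since $p_j^2=p_{j-1}p_{j+1}$ for all $j$, formula \eqref{lommel} gives $\|P_{n,j}\|=o(N_n^P)$. So the eigenfunctions are multiples of $S_{n,j}+o(1)$.

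{\bf Case (R3).} Here $D_j(\sigma)=\cos\vartheta_S$. So $Z=q\Z$, the zeros are simple, and the eigenfunctions are multiples of $T_{n,j}$.

{\bf Case (R4).} Here $\bp_j=-\sin\vartheta_P\,(1,1)$, $\bs_j=\sin\vartheta_S\,(-1,1)$ and $D_j(\sigma)=-2\sin\vartheta_P\sin\vartheta_S$. For even $j$ there is a simple zero at $\sigma=0$, with $\bs_j=0\ne\bp_j$. By \eqref{bc}, the eigenfunctions are multiples of $S_{n,j}+o(1)$.

In each case the simple zeros give existence. The asymptotic form excludes two orthogonal eigenfunctions, which gives uniqueness. By Lemma \ref{chords}, the norms of the fields displayed above have a positive limit independent of $j$.

We now apply Lemma \ref{chords} to their linear combinations. In (R1) we have $\hat\alpha(\psi)=\pm\kappa^{-1/2}\hat\beta(\psi+\pi/2)$, so $|\hat\beta|^2$ is integrated against $X(\rho,\psi)+\kappa^{-1}X(\kappa\rho,\psi-\pi/2)$. In the other cases it is integrated against $X(\rho,\psi)$. Since $\hat\beta$ has period $2\pi/q$, we may average this weight over the shifts by multiples of $2\pi/q$. This gives \eqref{mean} up to a constant factor, which is $1$, as the choice $b=1$ shows.
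\end{proof}

\section{Lack of exponential stability}\label{lack}

Assumption \eqref{N} is not needed in this section.

\begin{Theorem}\label{necessity}
For all $\lambda,\mu>0$ and every $\Gamma\in\cC$ there is a packet sequence such that
\[
\int_\Omega\dist(x,\Gamma)\,|u_n|^2\to0.
\]
Consequently, if $b(x)\to0$ as $\dist(x,\Gamma)\to0$, then \eqref{damped} is not exponentially stable.
\end{Theorem}

\begin{proof}
Assume first that $\Gamma$ is not a great circle. Let $\rho$ be its inradius, or $\rho=(1+\kappa^2)^{-1/2}$ if it is a rectangle of side ratio $\kappa$. Apply Lemma \ref{limits} with $\nu_n=c_Sn$ and $m_n=\lceil\rho n+\sqrt n\rceil$. We claim that the hypotheses of Lemma \ref{resonant} hold after $\nu_n$ is replaced by $\nu_n+\sigma_0$, for a suitable constant $\sigma_0$.

For a rectangle we use (R1), and for a billiard polygon in dimension three we use (R3). In both cases $D_0$ is a sinusoid, and we take one of its zeros as $\sigma_0$.

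Let $d=2$ and $\rho\ge1/\kappa$. For fixed $j,\sigma$ and large $n$ we have $m_n+j\ge(\nu_n+\sigma)/c_P$. Recall that $J_\ell$ and $J_\ell'$ are positive on $(0,\ell]$. So, on this interval,
\[
J_\ell=\frac{\ell+1}\xi J_{\ell+1}+J_{\ell+1}'>J_{\ell+1}>0.
\]
It follows that $p_j(\sigma)$ is nonnegative and nonincreasing in $j$. When $\kappa\rho\ge1$, a solution of the first recurrence in \eqref{rec} that is bounded as $j\to+\infty$ is geometric. Thus (R2) holds for every shift $\sigma_0$, and the expression of $D_0$ found in that case has real zeros.

Let $d=2$ and $\rho=0$. As functions of $\sigma$, for $j=0$, $\sin\vartheta_S$ and $\sin\vartheta_P$ have zeros with spacings $\pi c_S<\pi c_P$. So some zero $\sigma_0$ of the first is not a zero of the second. This gives (R4), and the claim is proved.

After a rotation, $\Gamma=\Gamma_0$. In \eqref{mean} take $b=\dist(\cdot,\Gamma)$, and $\beta_j=K^{-1/2}$ for $j=0,q,\dots,(K-1)q$. The sum has unit norm, and $|\hat\beta|^2$ is the Fej\'er kernel in the variable $q\psi$. As $K\to\infty$, the right-hand side tends to $\langle b\rangle_0=0$. A diagonal choice of $K$ and $n$ gives the packet sequence.

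Finally, every neighborhood of a great circle contains a billiard polygon of $\cC$, so a second diagonal argument covers the great circles. The last assertion follows from \eqref{criterion}.
\end{proof}

\section{Exponential stability}\label{stab}

Under the nonresonance assumption, there are no other obstructions.

\begin{Theorem}\label{main}
Assume \eqref{N}, and let $0\le b\in C(\overline\Omega)$. Then \eqref{damped} is exponentially stable if and only if $b$ does not vanish identically on any curve of $\cC$.
\end{Theorem}

We need two lemmas. The first describes the set $Z$.

\begin{Lemma}\label{zeros}
Let $\rho\in(0,1]$, and suppose that $0\in Z$.
\begin{itemize}
\item[(i)] If \eqref{N} holds and $Z$ is infinite, then one of {\rm(R1)--(R3)} holds.
\item[(ii)] For every $\delta>0$ there is $c>0$, depending only on $\kappa,\rho,\delta$, with the following property. If $Z$ is finite, then $\int_I|\hat\beta|^2\ge c\sum|\beta_j|^2$ for all intervals $I$ of length $\delta$ and all $(\beta_j)$ supported in $Z$.
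\end{itemize}
\end{Lemma}

\begin{proof}
For the toroidal type, $s_j$ is a nonzero multiple of $\sin j\gamma_S$, or of $j$ if $\rho=1$. So either $Z=\{0\}$, or $Z$ is infinite and (R3) holds. Both assertions follow.

Consider the spheroidal type. Since $\rho>0$, the vectors $\bp_0$ and $\bs_0$ parametrize the solutions of \eqref{rec}. Hence $\bp_j=M_P^j\bp_0$ and $\bs_j=M_S^j\bs_0$, with nonscalar matrices $M_P,M_S\in SL_2(\R)$ of traces $2\kappa\rho$ and $2\rho$, which depend only on $\kappa$ and $\rho$. Their complex eigenvectors correspond to geometric solutions. They are the multiples of
\begin{equation}\label{eigvec}
(1,-\zeta_P^2)\quad\text{and}\quad(1,\zeta_S^2),\qquad\text{where}\quad\zeta_P+\zeta_P^{-1}=2\kappa\rho,\quad\zeta_S+\zeta_S^{-1}=2\rho.
\end{equation}
By the Cayley--Hamilton theorem, a nonscalar power of either matrix has the same eigenvectors as the matrix itself.

(i) The sequence $D_j=\det(M_P^j\bp_0,M_S^j\bs_0)$ is a linear function of $(M_P\otimes M_S)^j$, so it satisfies a reversible linear recurrence. By the Skolem--Mahler--Lech theorem \cite[Chapter 2]{EPSW}, a complex linear recurrence sequence with infinitely many zeros vanishes on an arithmetic progression. By reversibility, $D_j$ vanishes on the whole two-sided progression. Conditions (R1) and (R2) are invariant under shifts of $j$, so we may assume $Z\supset t\Z$ for some $t\ge1$.

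Let $v=\bs_0$. For each $i\in\Z$, the vectors $M_P^{ti}v$ and $M_S^{ti}v$ span the same line. If there are at least three such lines, then $M_S^{-t}M_P^t$ fixes them all and is scalar. Otherwise $v$ is an eigenvector of both $M_P^{2t}$ and $M_S^{2t}$. In either case, $M_P^{2t}$ and $M_S^{2t}$ have a common complex eigenvector.

If neither of these powers is scalar, then $M_P$ and $M_S$ have a common eigenvector. By \eqref{eigvec}, $\zeta_S^2=-\zeta_P^2$, and so $4\rho^2-2=2-4\kappa^2\rho^2$. This is (R1).

If one of the powers is scalar, then the real vector $v$ is an eigenvector of both, because $2t\in Z$. There are two possibilities.
\begin{itemize}
\item If $\kappa\rho<1$, then $M_P$ and $M_S$ have no real eigenvectors, so both powers are scalar. Thus $\gamma_P,\gamma_S\in\pi\Q$, and \eqref{N} gives (R1).
\item If $\kappa\rho\ge1$, then $M_P^{2t}$ is not scalar, so $v$ is an eigenvector of $M_P$ and $(p_j)$ is geometric. Moreover $M_S^{2t}$ is scalar, so $\rho<1$ and $\gamma_S\in\pi\Q$. This is (R2).
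\end{itemize}

(ii) Fix an integer $t_0>2\pi/\delta$. If the points of $Z$ are more than $t_0$ apart, the estimate is Ingham's inequality \cite{Ingham}. Otherwise, after a shift, $Z$ contains $0$ and some $t\in\{1,\dots,t_0\}$. Then the line spanned by $\bp_0$ and $\bs_0$ is fixed by $M_S^{-t}M_P^t$. This matrix is not scalar, since otherwise $Z\supset t\Z$. So there are at most two choices for the line, and the line determines $Z$.

Hence $Z$ is a translate of one of at most $2t_0$ finite sets. For each of them the estimate holds by finite dimensionality, since a nonzero trigonometric polynomial cannot vanish on an interval. Translating $Z$ or $I$ does not change the constant.
\end{proof}

The second lemma reduces general wave packets to those of Section \ref{prel}. Let $Q_m^N$ be the orthogonal projection onto $K_m\oplus\dots\oplus K_{m+N-1}$. For $d=3$, let $\Pi$ be the orthogonal projection onto $\bigoplus_mH_m$. These projections commute with $L$. Part (ii) is an averaging over coherent states, in the spirit of \cite{Lieb}.

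\begin{Lemma}\label{localization}
Let $b\in C(\overline\Omega)$ be real.
\begin{itemize}
\item[(i)] There are numbers $\eta_N\to0$ with the following property. For every unit vector $u$ and every $N$, some $w=Q_m^Nu$ is nonzero and satisfies $\langle bw,w\rangle\le(\langle bu,u\rangle+\eta_N)\|w\|^2$.
\item[(ii)] Let $d=3$, let $N$ be fixed, and let $u_n=Q_{m_n}^Nu_n$ be unit vectors with $m_n\to\infty$. Then there are rotations $g_n$ such that $w_n=\Pi(u_n)_{g_n}$ is nonzero and $\langle b_{g_n}w_n,w_n\rangle\le(\langle bu_n,u_n\rangle+o(1))\|w_n\|^2$.
\end{itemize}
\end{Lemma}

\begin{proof}
By uniform approximation and a diagonal argument, it suffices to treat a polynomial $b$, say of degree $t$.

(i) Multiplication by $b$ is the sum of the bounded operators $b^{(j)}=\sum_mQ^1_{m+j}\,b\,Q_m^1$ with $|j|\le t$. For $N>t$,
\[
\frac1N\sum_mQ_m^N=I,\qquad\frac1N\sum_mQ_m^N\,b\,Q_m^N=\sum_{|j|\le t}\Big(1-\frac{|j|}N\Big)b^{(j)}.
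\]
The last operator tends to $b$ in norm. Testing both identities on $u$ gives (i).

(ii) Let $\Lambda$ be the raising operator of the representation on vector fields, and $\Lambda_0$ the one on scalar functions, which is a complex rotation vector field. Then $\Pi$ projects onto $\ker\Lambda$, and $\|\Lambda v\|^2\ge2m\|v\|^2$ for $v\in K_m\ominus H_m$. For $v\in\ker\Lambda$, the Leibniz rule gives $\Lambda^i(b_gv)=(\Lambda_0^ib_g)v$, which vanishes for $i=2t+1$. Let $\Pi'$ be the orthogonal projection onto $\ker\Lambda^{2t+1}$.

Write $u=u_n$ and $Q=Q_{m_n}^N$. Let $dg$ be the Haar measure on $SO(3)$ of total mass $2m_n+1$. On each irreducible representation, $\Pi$ has rank one and $\Pi'$ has rank at most $2t+1$. So Schur's lemma gives
\[
\int\|\Pi u_g\|^2dg=1+o(1),\quad\int\|\Pi'u_g\|^2dg\le2t+1,\quad\int\langle b_gu_g,\Pi u_g\rangle\,dg=\langle bu,u\rangle+o(1).
\]
The projections $\Pi,\Pi',Q$ commute, and $b_g\Pi u_g$ lies in the range of $\Pi'$. Hence
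\begin{align*}
|\langle b_gu_g,\Pi u_g\rangle-\langle b_g\Pi u_g,\Pi u_g\rangle|
&=|\langle\Pi'u_g,Q(I-\Pi)b_g\Pi u_g\rangle|\\
&\le(2m_n)^{-1/2}\|\Lambda_0b_g\|_\infty\|\Pi'u_g\|\,\|\Pi u_g\|.
\end{align*}
By the Cauchy--Schwarz inequality, the integral of the last expression tends to zero. Therefore
\[
\int\langle b_g\Pi u_g,\Pi u_g\rangle\,dg=(\langle bu,u\rangle+o(1))\int\|\Pi u_g\|^2dg,
\]
and a suitable $g_n$ exists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The necessity follows from Theorem \ref{necessity}. Suppose that $\{b>0\}$ meets every curve of $\cC$ and that \eqref{criterion} fails. Then there are unit vectors $u_n\in E(\nu_n,1/n)$ with $\int b|u_n|^2\to0$. Eigenfunctions are analytic, so they cannot vanish on $\{b>0\}$. Since the spectrum is discrete, this forces $\nu_n\to\infty$.

Apply Lemma \ref{localization}(i) with $N=\lceil\sqrt{\nu_n}\rceil$, normalize, and pass to a subsequence. We obtain a packet sequence $v_n$ with $\int b|v_n|^2\to0$, and a number $\rho$ such that $c_Sm/\nu_n\to\rho$ uniformly over the $m$ for which $v_n$ has a nonzero component in $K_m$. By \eqref{range}, $|\rho|\le1$. For $d=2$, complex conjugation exchanges $K_m$ and $K_{-m}$, so we may assume $\rho\ge0$.

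{\bf Case 1: $\rho=0$.} Let $f_n$ be $\nu_n^{-1}\dv v_n$ or a component of $\nu_n^{-1}\curl v_n$. It is bounded in $L^2$. By \eqref{quasi}, $\|(c^2\Delta+\nu_n^2)f_n\|=o(\nu_n)$, with $c=c_P$ or $c=c_S$.

We use the standard properties of such quasimodes in the open set $\Omega$ \cite[Chapter 5]{Zworski}. Any semiclassical measure of $f_n$ at scale $1/\nu_n$ is supported in $\{c|\xi|=1\}$ and is invariant under straight line motion inside $\Omega$. Its projection to $\Omega$ is the corresponding weak limit of $|f_n|^2dx$.

The function $f_n$ contains only spherical harmonics of degree $o(\nu_n)$, so $(x_i\partial_l-x_l\partial_i)f_n=o(\nu_n)$ in $L^2$. The measure is therefore supported in $\{x\wedge\xi=0\}$, that is, on rays along diameters. By \eqref{equi} it vanishes over $\{b>0\}$, and this set meets every open diameter. So the measure is zero, and $f_n\to0$ in $L^2_{loc}(\Omega)$. The identity $\|\nabla w\|^2=\|\dv w\|^2+\|\curl w\|^2$, applied to cutoffs of $v_n$, gives $\nabla v_n=o(\nu_n)$ in $L^2_{loc}(\Omega)$.

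The angular derivatives of $v_n$ are also $o(\nu_n)$. Hence $\partial_lv_n=x_l\partial_rv_n+o(\nu_n)$ and $(1-r)\nabla v_n=o(\nu_n)$ in $L^2(\Omega)$. Now take $h=\frac12(r^2-1)x$ in \eqref{rellich}. The left-hand side is zero. Since $\partial_ih_l=x_ix_l$ on $\partial\Omega$, the right-hand side is
\[
2\int_\Omega e(v_n)+o(\nu_n^2)=2\nu_n^2+o(\nu_n^2).
\]
This is a contradiction.

{\bf Case 2: $\rho>0$.} Fix $N$. Apply Lemma \ref{localization}(i) to $v_n$ and then, if $d=3$, part (ii). Along a subsequence the rotations converge to some $g$; for $d=2$ we put $g=I$. We obtain a packet sequence
\[
w_n\in H_{m_n}\oplus\dots\oplus H_{m_n+N-1},\qquad c_Sm_n/\nu_n\to\rho,
\]
with $\limsup\int b_g|w_n|^2\le\eta_N$.

If $d=3$, then by \eqref{ABC} the toroidal part of $w_n$ is parallel to $e_3$ and the spheroidal part is orthogonal to $e_3$, up to $o(1)$ in $L^2$. We keep the part of larger norm and normalize it. So in both dimensions we may assume that $w_n$ is of a single type and that
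\begin{equation}\label{upper}
\limsup_n\int_\Omega b_g|w_n|^2\le2\eta_N.
\end{equation}

Along a further subsequence, the set of $j$ for which $w_n$ has a nonzero component in $H_{m_n+j}$ does not depend on $n$. Shifting $m_n$, we may assume that it contains $0$. We apply Lemma \ref{limits}; then this set is contained in $Z$. We will bound the left-hand side of \eqref{upper} from below by a positive constant depending only on $b,\rho,\lambda,\mu$. Since $\rho$ was fixed before $N$, this gives a contradiction for large $N$.

\emph{Suppose that $Z$ is infinite.} By Lemmas \ref{zeros}(i) and \ref{resonant}, $w_n=\sum_j\beta_{n,j}\varphi_{n,j}$ for large $n$. Along a subsequence $\beta_{n,j}\to\beta_j$, with $\sum|\beta_j|^2=1$. By \eqref{mean}, the limit of $\int b_g|w_n|^2$ is at least the minimum of the mean of $b$ over all rotated copies of $\Gamma_0$. These copies belong to $\cC$, so the minimum is positive by compactness.

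\emph{Suppose that $Z$ is finite.} By compactness, there is $\delta>0$ such that every great circle contains an arc of length $\delta$ on which $b\ge\delta$. Choose smooth $\chi,\tilde\chi\ge0$ such that $\chi=1$ on $\{b\ge\delta\}$, $\tilde\chi=1$ on the support of $\chi$, and $\tilde\chi\le Cb$. Using \eqref{rellich} with $h=\chi_gx$, and then \eqref{equi} with $\tilde\chi_g$, we get
\begin{equation}\label{trace}
\nu_n^{-2}\int_{\partial\Omega}\chi_g\,e(w_n)\le C'\int_\Omega b_g|w_n|^2+o(1),
\end{equation}
where $C'$ does not depend on $g$ or $N$. With $h=x$, instead, \eqref{rellich} gives $\nu_n^{-2}\int_{\partial\Omega}e(w_n)\to2$. Also, on $\partial\Omega$,
\[
c_S^2|\partial_rw_n|^2\le e(w_n)\le c_P^2|\partial_rw_n|^2.
\]
So the coefficients of $\nu_n^{-1}\partial_rw_n$ along the orthogonal fields $A_{m_n+j}$, $B_{m_n+j}$, $C_{m_n+j}$ are bounded, and we may assume that they converge. By \eqref{ABC}, in $L^2(\partial\Omega)$,
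\[
\nu_n^{-1}\partial_rw_n=Y_{m_n}\big(e^{-i\phi}\hat\beta^1(\phi)e_++e^{i\phi}\hat\beta^2(\phi)e_-+\hat\beta^3(\phi)e_3\big)+o(1).
\]
Here the sequences $\beta^i$ are supported in $Z$, we have $\sum_{i,j}|\beta^i_j|^2\ge2/c_P^2$, and the last term is absent if $d=2$.

Let $I$ be an arc of the equator of length $\delta$ on which $\chi_g=1$. By Lemma \ref{zeros}(ii), the lower limit of the left-hand side of \eqref{trace} is at least
\[
\frac{c_S^2}{2\pi}\sum_i\int_I|\hat\beta^i|^2\ge\frac{c}{\pi\kappa^2}.
\]
This gives the required lower bound and completes the proof.
\end{proof}

\section{The model with time delay}\label{secdelay}

We return to \eqref{delay}. We write $U=(u,u_t)$ and $\|U\|_{\mathcal H}^2=\int_\Omega(e(u)+|u_t|^2)$. The problem has a unique weak solution by \cite[Theorem 2.1]{CP}, whose proof uses only the boundedness of the undelayed semigroup.

\begin{Theorem}\label{delaythm}
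\begin{itemize}
\item[(i)] Assume \eqref{N}, and let $\cO=G\cap\Omega$, where the open set $G\subset\R^d$ meets every curve of $\cC$. Then \eqref{damped} with $b=a\chi_\cO$ is exponentially stable. Under \eqref{small}, all solutions of \eqref{delay} decay exponentially.
\item[(ii)] Suppose that some $\Gamma\in\cC$ is disjoint from the closure of $\cO\cup\tilde\cO$. Then, for all $k$ and $\tau$ and every positive function $\epsilon(t)\to0$, some solution of \eqref{delay} satisfies $\limsup_{t\to\infty}\|U(t)\|_{\mathcal H}/\epsilon(t)=\infty$.
\item[(iii)] Suppose that some $\Gamma\in\cC$ is disjoint from $\overline\cO$, and let $\tilde\cO=\Omega$. There is a dense set of constant delays $\tau>0$ with the following property. For every constant $k>0$, some solution of \eqref{delay} satisfies $\limsup_{t\to\infty}e^{-\sigma t/2}\|U(t)\|_{\mathcal H}=\infty$, where $\sigma>0$ is defined by $2\sigma=ke^{-\sigma\tau}$.
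\end{itemize}
\end{Theorem}

\begin{proof}
For (i), apply Theorem \ref{main} to $a\min\{1,\dist(\cdot,\R^d\setminus G)\}$, which is at most $a\chi_\cO$ in $\Omega$. Condition \eqref{criterion} is monotone in $b$, so it holds for $a\chi_\cO$. Then use \cite[Theorem 3.1]{CP}.

For (ii) and (iii), let $u_n$ be given by Theorem \ref{necessity}. In (ii) put $\sigma=0$. In (iii) choose $\tau$ in the set
\[
\bigcap_{N\ge1}\ \bigcup_{n\ge N}\{\tau>0:|e^{-i\nu_n\tau}+1|<1/N\},
\]
which is dense by Baire's theorem, and pass to a subsequence with $e^{-i\nu_n\tau}\to-1$.

Let $z_n=\sigma+i\nu_n$ and $V_n(t)=e^{z_nt}(u_n/z_n,u_n)$. We have $z_n+\nu_n^2/z_n\to2\sigma$ and $\chi_\cO u_n\to0$. So, by \eqref{quasi}, $V_n$ solves the equation in \eqref{delay} with the source term
\[
e^{z_nt}\Big[\big(2\sigma+k(t)e^{-z_n\tau(t)}\chi_{\tilde\cO}\big)u_n+o(1)\Big].
\]
In both cases this term tends to zero in $L^1(0,T;L^2(\Omega)^d)$, for every $T$. Let $U_n$ be the exact solution with the same history as $V_n$. By Duhamel's formula and Gronwall's lemma, $U_n-V_n\to0$ uniformly on $[0,T]$.

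The supremum norm of the history is $\|V_n(0)\|_{\mathcal H}$, which tends to $\sqrt2$. Hence, for every $t$, the operator $f\mapsto U(t)$ has norm at least $e^{\sigma t}$. The uniform boundedness principle gives a datum with the stated behavior. Its real part or its imaginary part has the same behavior.
\end{proof}

\begin{Remark}
For characteristic functions, the theorem leaves undecided the borderline case in which every curve of $\cC$ meets $\overline\cO$ but some curve misses $G$.
\end{Remark}

\section{Examples}\label{examples}

In the ball, the generalized rays of the scalar wave equation are the billiard trajectories and the great circles, run at unit speed. They form a compact set for locally uniform convergence. For an open set $G\subset\R^d$, the region $\cO=G\cap\Omega$ satisfies GCC if there is $T$ such that every ray meets $G$ within time $T$. By compactness, it is enough that every ray meets $G$ at some time. Given a closed curve $\Gamma$, we set
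\[
G_\varepsilon(\Gamma)=\{x\in\R^d:\dist(x,\Gamma)>\varepsilon\},\qquad\cO_\varepsilon(\Gamma)=G_\varepsilon(\Gamma)\cap\Omega.
\]

\subsection{Geometric control without stability}

\begin{Theorem}
Let $d=2$ or $3$, let $\lambda,\mu>0$, and let $\Gamma$ be a rectangle of side ratio $\kappa$ inscribed in a great circle. For small $\varepsilon$, the region $\cO=\cO_\varepsilon(\Gamma)$ satisfies GCC. However, for every $a>0$, system \eqref{damped} with $b=a\chi_\cO$ is not exponentially stable. Moreover, Theorem \ref{delaythm}(ii) applies with $\tilde\cO=\cO$, and Theorem \ref{delaythm}(iii) applies with $\tilde\cO=\Omega$.
\end{Theorem}

\begin{proof}
By Theorem \ref{necessity}, only GCC needs a proof. If it failed for a sequence $\varepsilon\to0$, compactness would give a whole ray contained in $\Gamma$. This ray is not a great circle, so it is a billiard trajectory. Two consecutive chords have the same length and a common endpoint, and both are sides of $\Gamma$. Since $\kappa\ne1$, they are the same side. A billiard trajectory retraces its chord only along a diameter, and no side of $\Gamma$ is a diameter.
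\end{proof}

The trapped wave is a shear wave on the long sides and a pressure wave on the short ones.

\begin{Remark}
A nonperiodic billiard trajectory accumulates at every point of its great circle. Hence GCC holds exactly when $G$ meets all great circles and all billiard polygons. For $d=3$, the condition in Theorem \ref{main} thus says that $\{b>0\}$ satisfies GCC and meets all the rectangles of side ratio $\kappa$ inscribed in great circles.
\end{Remark}

\subsection{Stability without geometric control}

\begin{Theorem}\label{noGCC}
Let $d=2$, assume \eqref{N}, and let $\Gamma$ be a billiard polygon of inradius $\rho\in(0,1/\kappa)$. Then $\cO_\varepsilon(\Gamma)$ does not satisfy GCC. However, for small $\varepsilon$, the conclusions of Theorem \ref{delaythm}(i) hold for this region.
\end{Theorem}

\begin{proof}
The ray $\Gamma$ never meets $G_\varepsilon(\Gamma)$. Since $\kappa^2>2$, the short sides of an inscribed rectangle of side ratio $\kappa$ lie at distance $\kappa/\sqrt{1+\kappa^2}>1/\kappa$ from the origin. So every curve of $\cC$, other than the circle, contains a chord whose distance from the origin belongs to $\{0\}\cup[1/\kappa,1)$.

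Suppose that, for a sequence $\varepsilon\to0$, some curve of $\cC$ misses $G_\varepsilon(\Gamma)$. In the limit, $\Gamma$ contains either such a chord or the whole circle, which is the limit of the polygons whose inradius tends to $1$. This is impossible, because $\Gamma$ consists of finitely many chords at distance $\rho$.
\end{proof}

For instance, if $\lambda=\mu$, one may leave undamped a neighborhood of an inscribed equilateral triangle. Indeed $1/2<1/\sqrt3$, and \eqref{N} holds by the next lemma.

\subsection{The nonresonance assumption}

\begin{Lemma}
Assumption \eqref{N} holds if $\lambda/\mu$ is rational or transcendental.
\end{Lemma}

\begin{proof}
Let $\gamma_P,\gamma_S$ satisfy the hypothesis in \eqref{N}. The numbers $t_P=4\cos^2\gamma_P$ and $t_S=4\cos^2\gamma_S$ are algebraic integers, with all their conjugates in $(0,4)$. Since $t_P=\kappa^2t_S$ and $\kappa^2=2+\lambda/\mu$, the ratio $\lambda/\mu$ is algebraic.

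Suppose that it is rational. Then all conjugates of $t_S$ lie in $(0,4/\kappa^2)\subset(0,2)$. The norm of $t_S-1$ is therefore an integer of modulus less than $1$, so $t_S=1$. It follows that $t_P=\kappa^2$ is an integer in $(2,4)$, so $t_P=3$. Thus $\gamma_S=\pi/3$ and $\gamma_P=\pi/6$.
\end{proof}

\begin{Remark}
In the disk, assumption \eqref{N} cannot be removed from Theorem \ref{main}. Take $\kappa=2\cos(\pi/20)$ and $\rho=\sin(\pi/20)$, so that $\gamma_S=9\pi/20$ and $\gamma_P=2\pi/5$. The first coefficient in \eqref{det} is larger than the modulus of the second. So the analytic function $D_0$ changes sign at some zero, which we shift to $\sigma=0$.

The sequences $p_j(\sigma)$ and $s_j(\sigma)$ have period $40$ in $j$. Hence, for $j\in40\Z$, there are eigenfunctions $S_{n,j}+\alpha P_{n,j}+o(1)$, with $\alpha$ independent of $j$. Lemma \ref{chords} and the Fej\'er kernels used in Theorem \ref{necessity} give a packet sequence concentrated on a union $W$ of $80$ chords. These chords lie at distances $\rho$ and $\kappa\rho$ from the origin, and both numbers belong to $(0,1/\kappa)$. As in the proof of Theorem \ref{noGCC}, $W$ contains no curve of $\cC$. So $b=\dist(\cdot,W)$ satisfies the geometric condition of Theorem \ref{main}, and yet \eqref{damped} is not exponentially stable.
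\end{Remark}

\end{document}
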